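\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\begin{document}

\title{Learning Rates of Rating Systems: A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online platforms order sellers by average rating, and a good rating scale makes this order correct quickly. \citet{gj18} computed the exponential rate at which the Kendall's $\tau$ error of the order vanishes. The existing arguments for their formula draw on Cram\'er's theorem or the G\"artner--Ellis theorem. We give a complete elementary proof of about a page.

First, we find the rate for two sellers by comparing two chords of one convex function. This gives the upper and lower bounds together, with no change of measure and no probabilistic limit theorem. Second, we pass to the whole ranking by noting that any error forces an error between neighbors. Overall, the only tool beyond calculus is H\"older's inequality, and the only ordering assumption is that mean scores do not decrease with quality.
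\end{abstract}

\section{Introduction}

A marketplace that is choosing among {\em rating scales} needs a way to compare them. \citet{gj18} propose comparing the speeds at which they reveal the true order of the sellers. Their Theorem~1 gives this speed explicitly: the ranking error decays exponentially, and the exponent is set by the two adjacent quality types that are hardest to tell apart.

Most of the difficulty lies in showing that errors are {\em at least} as likely as the formula says. That step is normally imported from large deviations theory. In this paper we ask how little is needed to prove the theorem from scratch, and we make two simplifications.

{\bf One convexity inequality replaces the large deviations theory.} We restrict the moment generating function of the gap between two scores to the event that the two sellers are misordered. At zero, this function is the error probability. To the right of the optimal Chernoff parameter, the restriction is negligible, so the function can be computed. Its logarithm is convex and nondecreasing, and after normalization it is nearly flat just beyond that parameter. It must then be nearly flat all the way back to zero, which determines the error exponent.

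{\bf Only adjacent types are ever analyzed.} A list is strictly increasing as soon as each entry exceeds the previous one. We use this fact before taking limits, so we never compute rates for distant types, compare rates across pairs, or study the shape of a rate function.

The resulting proof covers all rating scales and match rates in the original model, including tied scores and ratings of probability zero. It also weakens the monotonicity assumptions and bounds the error by $O(e^{-rk})$, without the polynomial factor allowed by \citet{gj18}.

Section~\ref{sec:related} discusses earlier proofs and the origin of each ingredient. Section~\ref{sec:framework} sets up the model and states the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix gives the entire proof.

\section{Related literature}
\label{sec:related}

\subsection{Learning rates in ranking and selection}

The rate for one pair is due to \citet{glynn04}, who derive it from the G\"artner--Ellis theorem. The recent account of \citet[Section~2.1]{li26} obtains it from Cram\'er's theorem. \citet{gj18} write the error probability of a pair as an integral, insert large deviations approximations for the two scores, and apply Laplace's principle. They then take the slowest rate over all pairs, and appeal to properties of the rating distributions to keep only adjacent pairs. Their companion paper treats binary ratings in the same way \citep{gj19}.

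In contrast, we invoke no large deviations result. Our reduction to neighbors is a union bound that is familiar from work on complete ranking in simulation; see, e.g., \citet{xiao14}.

\subsection{Lower bounds on tail probabilities}

To be self-contained, each argument above needs a proof of a large deviations lower bound. The textbook proof tilts the distribution and shows that the tilted average concentrates \citep{dz10}. \citet{cerf11} prove Cram\'er's theorem without tilting, for arbitrary real distributions, by combining subadditivity, concavity of the limiting exponent, and convex duality. Their theorem concerns one average, so comparing two averages with different sample sizes would be a further step. Our Lemma~\ref{lem:chord} uses neither tilting nor subadditivity, and applies directly to the difference of the two averages.

The closest antecedent of that lemma is \citet[Section~2.2]{janson16}. In their work on Poisson approximation, they bound a tail probability from below by applying H\"older's inequality to a restricted Laplace transform and letting the H\"older exponent tend to one. Our comparison of chords is the same device in logarithmic form. Discarding an unwanted tail by evaluating the moment generating function at a second point is also known \citep[e.g.,][Lemma~1]{zhang20}. The conclusion of the lemma is of the classical type proved by \citet{plachky75}, its upper bound is that of \citet{chernoff52}, and \eqref{eq:dual} below is an instance of Fenchel duality. We claim none of these ideas as new. Our contribution is the short route they give to the rating theorem.

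\section{A framework to measure learning rates}
\label{sec:framework}

\subsection{Model}

We use the model of \citet{gj18}. Their objective compares independently drawn sellers of given types, so it suffices to follow one seller of each type.

{\bf Sellers}. There are $M\ge2$ quality types $\theta_0<\dots<\theta_{M-1}$.

{\bf Rating accumulation}. By time $k$, the seller of type $\theta_i$ has $n_i=\lfloor kg_i\rfloor$ ratings, where $g_i=g(\theta_i)>0$ is her match rate. Throughout, $k$ is large enough that every $n_i\ge1$.

{\bf Ratings}. Ratings are independent and lie in a finite ordered scale $Y$. Type $\theta$ receives rating $y$ with probability $\rho(\theta,y|Y)$, and this rating earns the score $\phi(y)\in[0,1]$. Let $X_i$ denote the score of one rating of type $\theta_i$. The aggregate score $x_k(\theta_i)$ is the average of $n_i$ independent copies of $X_i$. We assume only that
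\begin{equation}
\label{eq:means}
\bbE X_0\le \bbE X_1\le\dots\le \bbE X_{M-1}.
\end{equation}
The original assumptions imply \eqref{eq:means}. There, $\phi$ is increasing, and the probability $R(\theta,y|Y)$ of a rating of at least $y$ increases with $\theta$. If the levels are $y_1<\dots<y_d$, then
\[
\bbE X_i=\phi(y_1)+\sum_{\ell=2}^{d}\big(\phi(y_\ell)-\phi(y_{\ell-1})\big)R(\theta_i,y_\ell|Y),
\]
which increases with $i$.

{\bf Platform objective}. For $i<j$, let
\[
P_k(\theta_j,\theta_i)=\bbP\big(x_k(\theta_j)>x_k(\theta_i)\big)-\bbP\big(x_k(\theta_j)<x_k(\theta_i)\big).
\]
The objective is the expected Kendall's $\tau$ correlation with the true order,
\[
W_k=\binom{M}{2}^{-1}\sum_{i<j}P_k(\theta_j,\theta_i).
\]

\subsection{Quantifying the convergence rate}

Define
\[
\Lambda_i(z)=\log\bbE e^{zX_i}=\log\sum_{y\in Y}\rho(\theta_i,y|Y)e^{z\phi(y)},
\qquad
I(a|\theta_i)=\sup_{z\in\bbR}\{za-\Lambda_i(z)\},
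\]
and, for $0\le i\le M-2$,
\[
r_i=\inf_{a\in\bbR}\big\{g(\theta_{i+1})I(a|\theta_{i+1})+g(\theta_i)I(a|\theta_i)\big\}.
\]
Infinite rates are allowed, with $\log0=-\infty$ and $e^{-\infty}=0$. Equation~\eqref{eq:main} is Theorem~1 of \citet{gj18}, now under the weaker assumption \eqref{eq:means}.\footnote{We adjust two index ranges. The minimum there is written over $0\le i<M$, although the last adjacent pair has $i=M-2$. The displayed sum for the aggregate score there runs from $0$ to the number of ratings; we follow the accompanying text, which defines it as the average score.}

\begin{theorem}
\label{thm:main}
Under \eqref{eq:means}, the following limit exists and satisfies
\begin{equation}
\label{eq:main}
r\triangleq-\lim_{k\to\infty}\frac1k\log(1-W_k)=\min_{0\le i\le M-2}r_i.
\end{equation}
Moreover, $1-W_k=O(e^{-rk})$.
\end{theorem}

We prove the theorem in the Appendix, using none of the results cited in Section~\ref{sec:related}.

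\section{Conclusion and discussion}
\label{sec:conclusion}

The learning rate of a rating system follows from two elementary facts: logarithms of exponential moments are convex, and a misordered list contains misordered neighbors.

\paragraph{Computing the rate} The definition of $r_i$ nests two maximizations inside a minimization. The proof shows that $-r_i$ is the minimum of the single smooth convex function $F$ in \eqref{eq:F}, apart from a boundary case in which $r_i$ has a closed form.

\paragraph{Limitations and future work} Our argument identifies the exponent but not the exact prefactor of $1-W_k$. Like the original theorem, it takes match rates to depend on true quality. When they depend on observed scores, the moment generating function in \eqref{eq:F} no longer factors, and a different calculation is needed.

\appendix
\section{Proofs}

Write $\bbE[Z;A]=\bbE[Z\mathbf 1_A]$. If $D$ is bounded and $\bbP(A)>0$, then $s\mapsto\log\bbE[e^{sD};A]$ is convex, by H\"older's inequality.

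\begin{lemma}
\label{lem:chord}
Let each $D_k$ be a bounded random variable, and suppose that $\frac1k\log\bbE e^{sD_k}\to F(s)\in\bbR$ for every $s$. If $t\ge0$ satisfies $F'(t)=0$ and $F(s)>F(t)$ for all $s>t$, then
\[
\frac1k\log\bbP(D_k\ge0)\to F(t).
\]
\end{lemma}

\begin{proof}
Let $G_k(s)=\frac1k\log\bbE[e^{sD_k};D_k\ge0]$; we want the limit of $G_k(0)$. For $s>t$,
\[
\bbE[e^{sD_k};D_k<0]\le\bbE e^{tD_k}=o\big(\bbE e^{sD_k}\big),
\]
and so $G_k(s)\to F(s)$. In particular, $\bbP(D_k\ge0)>0$ for large $k$. Then $G_k$ is finite, nondecreasing and convex, so for every $h>0$,
\[
0\le\frac{G_k(t+h)-G_k(0)}{t+h}\le\frac{G_k(t+2h)-G_k(t+h)}{h}.
\]
Hence every limit point $L\in[-\infty,0]$ of $G_k(0)$ satisfies
\[
0\le F(t+h)-L\le(t+h)\,\frac{F(t+2h)-F(t+h)}{h}.
\]
As $h\downarrow0$, the right side tends to $tF'(t)=0$. Thus $L=F(t)$.
\end{proof}

We apply this to the probability that two neighbors are tied or reversed,
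\[
p_{i,k}=\bbP\big(x_k(\theta_i)\ge x_k(\theta_{i+1})\big).
\]

\begin{lemma}
\label{lem:pair}
For $0\le i\le M-2$, we have $\frac1k\log p_{i,k}\to-r_i$ and $p_{i,k}=O(e^{-r_ik})$.
\end{lemma}

\begin{proof}
Relabel the pair so that $i=0$. Let $b$ be the largest value that $X_0$ takes with positive probability.

\medskip\noindent
{\em Main case: $\bbP(X_1=c)>0$ for some $c<b$.} Put $D_k=k\big(x_k(\theta_0)-x_k(\theta_1)\big)$, so that $p_{0,k}=\bbP(D_k\ge0)$. For each fixed $s$, independence gives
\begin{equation}
\label{eq:F}
\begin{gathered}
\log\bbE e^{sD_k}=n_0\Lambda_0(ks/n_0)+n_1\Lambda_1(-ks/n_1)=kF(s)+O(1),\\
\text{where}\quad F(s)=g_0\Lambda_0(s/g_0)+g_1\Lambda_1(-s/g_1).
\end{gathered}
\end{equation}
The error is $O(1)$ because each $\Lambda_j$ is smooth and $n_j/k=g_j+O(1/k)$.

Keeping one term in the sum defining each $\Lambda_j$ shows that
\[
F(s)\ge s(b-c)+g_0\log\bbP(X_0=b)+g_1\log\bbP(X_1=c)\to\infty\qquad(s\to\infty).
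\]
So $F$ has a largest minimizer $t$ on $[0,\infty)$. Since $F'(0)=\bbE X_0-\bbE X_1\le0$, we have $F'(t)=0$ even if $t=0$. Lemma~\ref{lem:chord} now gives $\frac1k\log p_{0,k}\to F(t)$, and \eqref{eq:F} gives $p_{0,k}\le\bbE e^{tD_k}=O(e^{kF(t)})$.

It remains to check that $r_0=-F(t)$. Let $z_0=t/g_0$ and $z_1=-t/g_1$. For every $a$,
\begin{equation}
\label{eq:dual}
g_0I(a|\theta_0)+g_1I(a|\theta_1)\ge\sum_{j=0,1}g_j\big(z_ja-\Lambda_j(z_j)\big)=-F(t).
\end{equation}
The equation $F'(t)=0$ says that $\Lambda_0'(z_0)=\Lambda_1'(z_1)$. When $a$ is this common value, each $z_j$ is a stationary point, hence a maximizer, of the concave function $z\mapsto za-\Lambda_j(z)$. Equality then holds in \eqref{eq:dual}.

\medskip\noindent
{\em Boundary case: $X_0\le b\le X_1$ almost surely.} Let $q_j=\bbP(X_j=b)$. An error occurs exactly when every score of both sellers equals $b$, so $p_{0,k}=q_0^{n_0}q_1^{n_1}$. In the identity
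\[
I(a|\theta_j)=-\log\inf_z\bbE e^{z(X_j-a)},
\]
send $z\to+\infty$ for $j=0$ and $z\to-\infty$ for $j=1$. This gives $I(a|\theta_0)=\infty$ for $a>b$, $I(a|\theta_1)=\infty$ for $a<b$, and $I(b|\theta_j)=-\log q_j$. Hence $e^{-r_0}=q_0^{g_0}q_1^{g_1}$, and both claims follow from $n_j=kg_j+O(1)$.
\end{proof}

Finally, we pass from neighbors to the whole ranking.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $i<j$, let $A_{ij}$ be the event $x_k(\theta_i)\ge x_k(\theta_j)$. The quantity $1-P_k(\theta_j,\theta_i)$ counts a tie once and a reversal twice, so it lies between $\bbP(A_{ij})$ and $2\bbP(A_{ij})$. By transitivity, $A_{ij}\subseteq\bigcup_{i\le\ell<j}A_{\ell,\ell+1}$. Averaging over pairs therefore gives
\[
\binom M2^{-1}\max_i p_{i,k}\;\le\;1-W_k\;\le\;2(M-1)\max_i p_{i,k}.
\]
The constants do not depend on $k$ and the maximum has finitely many terms, so both assertions follow from Lemma~\ref{lem:pair}.
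\end{proof}

\noindent{\bf Remark.} If the inequalities in \eqref{eq:means} are strict, as they are in the original model, then $r>0$. In the main case $F'(0)<0$ forces $F(t)<F(0)=0$. In the boundary case $q_0q_1<1$, since otherwise both means would equal $b$.

\end{document}
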